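\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pc}{\mathcal{P}_c(\mathbb{R})}
\newcommand{\w}{\mathsf{w}}
\newcommand{\ber}{\mathsf{b}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Rare events and the exact free Rosenthal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every real $p>2$, we determine the supremum of $\tau[|a_1+\cdots+a_n|^p]$ over all finite families of freely independent, centered, self-adjoint random variables with a prescribed sum of variances and a prescribed sum of $p$-th absolute moments. For $p\geq4$ the supremum is reached in the limit of the free law of rare events, and equals the $p$-th absolute moment of a centered, rescaled free Poisson distribution. For $2<p\leq4$ it is approached by a semicircular variable perturbed by one rare jump. This gives the best constants in the scalar-valued, self-adjoint case of the free Rosenthal inequality. The proof uses a Lindeberg-type interpolation showing that free convolution preserves convex orders of every degree, together with a Taylor formula that expresses free Poisson-type distributions through semicircular perturbations. We also obtain a free version of Hoeffding's comparison between Bernoulli sums, binomial distributions and Poisson distributions.
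\end{abstract}

\maketitle

\section{Introduction}
The Poisson distribution plays two roles in the theory of sums of independent random variables. It is the limit of sums of rare events, and it solves extremal problems: under natural constraints on the summands, the high moments of the sum are largest when the summands are rare jumps of a single size. In free probability the first role is well understood. This paper concerns the second.\\

\noindent Let $a_1,\dots,a_n$ be freely independent, centered, self-adjoint random variables, let $p>2$, and set
\begin{equation}\label{eq:AB}
A:=\sum_{k=1}^n\tau[|a_k|^p],\qquad B:=\sum_{k=1}^n\tau[a_k^2].
\end{equation}
Our main result is the exact upper bound on $\tau[|a_1+\cdots+a_n|^p]$ in terms of $A$ and $B$, for every real $p>2$ and with no restriction on $n$. For $p\geq4$ the extremal distribution is the centered free Poisson distribution whose intensity and jump size match $A$ and $B$. For $2<p\leq4$ the bound is $A$ plus the $p$-th absolute moment of a semicircular distribution of variance $B$.\\

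\noindent Our starting point is the work of Gaxiola and Jaramillo \cite{GJ}, who compare free Bernoulli sums with free binomial and free Poisson distributions by replacing one summand at a time. Their argument uses the stability of free convolution in Wasserstein distance, which controls one derivative of the test function. We show that a replacement argument can keep track of the size and the sign of derivatives of every order. It then produces inequalities with no error term, which is what extremal problems require.\\

\noindent\textit{Historical Overview}\\
For classically independent summands, Rosenthal \cite{Ros} proved that the $p$-th absolute moment of the sum is comparable to $\max(A,B^{p/2})$, and the growth of the constant in $p$ was found in \cite{JSZ}. The search for exact bounds builds on Hoeffding's theorem on Bernoulli sums \cite{Hoe}, refined by Gleser \cite{Gle}, and on the domination of a sum by its accompanying compound Poisson distribution, which goes back to Prokhorov and Utev; see \cite{Ute,Pin}. For symmetric summands the exact bounds were obtained in \cite{Ute,FHJSZ,IS}. The centered case is harder. Pinelis \cite{Pin} solved it for $2<p\leq3$ and for $p\geq5$, by a calculus of variations on L\'evy measures. The form of our answer, and the plan of first passing to an infinitely divisible distribution, are modeled on these works.\\

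\noindent In the free setting, Voiculescu \cite{Voi86} proved the endpoint estimate
\begin{equation}\label{eq:Voi}
\|a_1+\cdots+a_n\|_\infty\leq\max_k\|a_k\|_\infty+2\sqrt B.
\end{equation}
Junge, Parcet and Xu \cite{JPX} proved the free Rosenthal inequality for $2\leq p\leq\infty$, with constants independent of $p$, in the wider setting of amalgamated free products. As far as we know, the exact bound has not been determined before for any finite $p>2$ other than the elementary case $p=4$. The closest comparison theorem is due to Hein\"avaara \cite{Hei26}, who showed that classical convolution dominates free convolution on functions with non-negative fourth derivative. We also use his theorem on planes in Schatten classes \cite{Hei25}, in the range $2<p<3$.\\

\noindent The precise statements appear in Section~\ref{sec:main}. Theorem~\ref{thm:main} is the exact Rosenthal inequality, and Corollary~\ref{cor:const} gives the best constants. They include the ranges $3<p<4$ and $4<p<5$, whose classical counterparts are not covered by \cite{Pin}. We reach these through an identity specific to free probability (Proposition~\ref{prop:taylor}) and a sharp inequality for semicircular perturbations (Proposition~\ref{prop:hanner}). Theorem~\ref{thm:order} and Corollary~\ref{cor:hoeffding} contain the comparison results.\\

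\noindent Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:main} contains the main results and Section~\ref{sec:proofs} their proofs. One inequality for real random variables is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elements of free probability}
We refer to \cite{MS} for background. A random variable is a self-adjoint operator affiliated with a von Neumann algebra that carries a faithful normal tracial state $\tau$. We write $\|a\|_p:=\tau[|a|^p]^{1/p}$, and call $a$ centered if $\tau[a]=0$. Freeness is always understood with respect to $\tau$.

Let $\Pc$ be the set of compactly supported probability measures on $\R$. The moments and free cumulants of $\mu\in\Pc$ are $m_n[\mu]$ and $\kappa_n[\mu]$. We write $\ber_q:=(1-q)\delta_0+q\delta_1$ for the Bernoulli distribution and $\w_B$ for the centered semicircular distribution of variance $B$. The letter $s$ denotes a variable with distribution $\w_1$, so that $|s|\leq2$. When $s$ appears under $\tau$ together with another variable, the two are free.

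\subsection{Cauchy transforms and subordination}
For $\mu\in\Pc$, define
\[
G_\mu(z):=\int\frac{\mu(dx)}{z-x},\qquad F_\mu:=\frac1{G_\mu},\qquad
L_\mu(z):=\int\log\Big(1-\frac xz\Big)\mu(dx),
\]
the last for large $|z|$. The class $\mathcal F:=\{F_\mu\ ;\ \mu\in\Pc\}$ consists of the functions
\begin{equation}\label{eq:nev}
z-m-\int\frac{\sigma(dy)}{z-y},
\end{equation}
where $m\in\R$ and $\sigma$ is a finite positive measure with compact support. The number $m$ is the mean of the corresponding $\mu$. In particular, $\mathcal F$ is convex and is stable under the addition of real constants.

The subordination theorem \cite{Voi93,Bia98} states that for $\mu,\nu\in\Pc$ there are $\omega_1,\omega_2\in\mathcal F$ with
\begin{equation}\label{eq:sub}
F_{\mu\boxplus\nu}(z)=F_\mu(\omega_1(z))=F_\nu(\omega_2(z))=\omega_1(z)+\omega_2(z)-z.
\end{equation}
We call $\omega_1$ the subordination function of $\mu$ in $\mu\boxplus\nu$. The subordination function $\omega$ of $\rho$ in $\rho\boxplus\w_B$ satisfies \cite{Bia97}
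\begin{equation}\label{eq:H}
H(\omega(z))=z,\qquad\text{where }H(w):=w+BG_\rho(w).
\end{equation}

For a polynomial $f$ and a function $h$ analytic outside a disc, let $\langle f,h\rangle:=\frac1{2\pi i}\oint f(z)h(z)\,dz$, the integral being over a large circle. Then
\begin{equation}\label{eq:pair}
\int f\,d\mu=f(0)-\langle f',L_\mu\rangle.
\end{equation}
The Hermite--Genocchi formula for divided differences gives, for $\gamma_1,\dots,\gamma_j\in\Pc$,
\begin{equation}\label{eq:HG}
\langle f',G_{\gamma_1}\cdots G_{\gamma_j}\rangle=\frac1{(j-1)!}\,\E\big[f^{(j)}(U_1Y_1+\cdots+U_jY_j)\big].
\end{equation}
Here $Y_i$ has distribution $\gamma_i$, the vector $U$ is uniform on the simplex $\{u_i\geq0,\ \sum u_i=1\}$, and $U,Y_1,\dots,Y_j$ are classically independent.

We will differentiate transforms of measures whose moments are polynomials in a parameter $\theta$. The Laurent coefficients at infinity are then polynomials in $\theta$, and a pairing involves finitely many of them, so these derivatives may be taken coefficient by coefficient. For example, differentiating $1/G_\mu+\sum_n\kappa_n[\mu]G_\mu^{n-1}=z$ gives $\partial_\theta G_\mu=-G_\mu'\sum_n(\partial_\theta\kappa_n[\mu])G_\mu^{n-1}$. Since $L_\mu'=G_\mu-1/z$, it follows that
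\begin{equation}\label{eq:varcum}
\partial_\theta L_\mu=-\sum_{n\geq1}\frac{\partial_\theta\kappa_n[\mu]}{n}\,G_\mu^n.
\end{equation}

\subsection{Free Poisson distributions}
The free Poisson distribution $\Pi_\lambda$ has all its free cumulants equal to $\lambda$. It is given by
\[
\Pi_\lambda(dx)=(1-\lambda)_+\delta_0(dx)+\frac{\sqrt{(4\lambda-(x-1-\lambda)^2)_+}}{2\pi x}\,dx.
\]
The free law of rare events states that $\ber_{\lambda_n/n}^{\boxplus n}\to\Pi_\lambda$ weakly when $\lambda_n\to\lambda$. By \eqref{eq:Voi} the supports remain bounded, so the integrals of all continuous functions converge.

\begin{definition}
For $B\geq0$ and $\rho\in\Pc$, we denote by $\Pi_{B,\rho}$ the distribution with free cumulants
\[
\kappa_1=0,\qquad \kappa_n=B\,m_{n-2}[\rho]\quad(n\geq2).
\]
\end{definition}

These are the centered, compactly supported, freely infinitely divisible distributions. The reciprocal Cauchy transform of $\Pi_{B,\rho}$ is the function $\omega$ in \eqref{eq:H}; see \cite{BN} for this connection. Note that $\Pi_{B,\delta_0}=\w_B$. For $c>0$, the measure $\Pi_{B,\delta_c}$ is the image of $\Pi_\lambda$ under $x\mapsto c(x-\lambda)$, where $\lambda=B/c^2$.

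\subsection{Convex orders and Zolotarev distances}
\begin{definition}
Let $j\geq1$ be an integer and $\mu,\nu\in\Pc$. We write $\mu\preceq_j\nu$ if $\int f\,d\mu\leq\int f\,d\nu$ for every $f\in C^j(\R)$ with $f^{(j)}\geq0$. The Zolotarev distance of order $j$ is
\[
\zeta_j(\mu,\nu):=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big|\ ;\ f\in C^j(\R),\ \|f^{(j)}\|_\infty\leq1\Big\}.
\]
\end{definition}

To prove $\mu\preceq_j\nu$ it is enough to test polynomials, as one sees by approximating $\sqrt{f^{(j)}}$ on a compact interval. By mollification, $\preceq_2$ gives the inequality for all convex functions, and $\preceq_4$ gives it for all $f\in C^2(\R)$ with $f''$ convex. The latter class contains $|x|^p$ for $p\geq3$.

\subsection{Two results on non-commutative $L^p$ norms}
The first is Clarkson's inequality \cite{FK}: for $1\leq r\leq2$ and bounded $a,b$,
\begin{equation}\label{eq:clarkson}
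\|a+b\|_r^r+\|a-b\|_r^r\leq2\big(\|a\|_r^r+\|b\|_r^r\big).
\end{equation}
The second is Hein\"avaara's embedding theorem \cite{Hei25}: if $J$ and $P$ are Hermitian matrices of the same size and $1\leq p<\infty$, there is a positive measure $\mathfrak m$ on $\R^2$ such that
\begin{equation}\label{eq:hei}
\Tr|yJ+xP|^p=\int|ya+xb|^p\,\mathfrak m(da,db)\qquad\text{for all }x,y\in\R.
\end{equation}

\section{Main results}\label{sec:main}
We first state the exact moment bounds, and then the comparison theorems on which they rest.

\subsection{The exact free Rosenthal inequality}
For $p>2$ and $A,B>0$, let $c,\lambda>0$ be determined by $\lambda c^2=B$ and $\lambda c^p=A$, so that $c=(A/B)^{1/(p-2)}$. Define
\[
\mathcal R_p(A,B):=
\begin{cases}
A+B^{p/2}\,\tau[|s|^p], & 2<p\leq4,\\[4pt]
\displaystyle c^p\int|x-\lambda|^p\,\Pi_\lambda(dx), & p\geq4.
\end{cases}
\]
At $p=4$ both expressions equal $A+2B^2$.

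\begin{theorem}\label{thm:main}
Let $2<p<\infty$ and $A,B>0$. Then
\[
\sup\,\tau\big[|a_1+\cdots+a_n|^p\big]=\mathcal R_p(A,B),
\]
where the supremum is over all $n\geq1$ and all freely independent, centered, self-adjoint random variables $a_1,\dots,a_n$ satisfying \eqref{eq:AB}.
\end{theorem}

\begin{corollary}\label{cor:const}
Let $C_p$ be the smallest constant such that
\[
\Big\|\sum_{k=1}^na_k\Big\|_p\leq C_p\max\Big\{\Big(\sum_{k=1}^n\|a_k\|_2^2\Big)^{1/2},\Big(\sum_{k=1}^n\|a_k\|_p^p\Big)^{1/p}\Big\}
\]
for all $n$ and all free, centered, self-adjoint $a_1,\dots,a_n\in L^p$. Then
\[
C_p^p=1+\tau[|s|^p]\quad(2<p\leq4),\qquad
C_p^p=\frac1{2\pi}\int_0^4|x-1|^p\sqrt{\frac{4-x}{x}}\,dx\quad(4\leq p<\infty).
\]
In particular, $C_4=3^{1/4}$, $C_6=15^{1/6}$, and $C_p\to3$ as $p\to\infty$.
\end{corollary}

\begin{remark}
The support of the extremal distribution $\Pi_{B,\delta_c}$ has right endpoint $c+2\sqrt B$. Theorem~\ref{thm:main} is therefore the exact $L^p$ form of \eqref{eq:Voi}. We make no claim about the best constants for a fixed $n$, for non-self-adjoint summands, or for freeness with amalgamation.
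\end{remark}

\noindent The next two propositions are the main ingredients for $p\geq4$. The first lowers the exponent from $p$ to $p-2$, and the second solves the resulting extremal problem.

\begin{proposition}\label{prop:taylor}
Let $B>0$, and let $X$ have distribution $\rho\in\Pc$ and be free from $s$. For every $f\in C^2(\R)$,
\begin{equation}\label{eq:taylor}
\int f\,d\Pi_{B,\rho}=f(0)+B\int_0^1(1-u)\,\tau\big[f''\big(uX+\sqrt{uB}\,s\big)\big]\,du.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:hanner}
Let $2\leq r<\infty$ and $B>0$. If $X$ is bounded, self-adjoint and free from $s$, then
\begin{equation}\label{eq:hanner}
\big\|X+\sqrt B\,s\big\|_r\leq\big\|\,\|X\|_r+\sqrt B\,s\,\big\|_r.
\end{equation}
\end{proposition}

\subsection{Comparison with free binomial and Poisson distributions}
The inequality for $\zeta_1$ in the next theorem is the Wasserstein stability used in \cite{GJ}.

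\begin{theorem}\label{thm:order}
Let $\mu_1,\dots,\mu_n,\nu_1,\dots,\nu_n\in\Pc$ and $j\geq1$.
\begin{enumerate}
\item If $\mu_k\preceq_j\nu_k$ for every $k$, then $\mu_1\boxplus\cdots\boxplus\mu_n\preceq_j\nu_1\boxplus\cdots\boxplus\nu_n$.
\item We have $\zeta_j(\mu_1\boxplus\cdots\boxplus\mu_n,\nu_1\boxplus\cdots\boxplus\nu_n)\leq\sum_k\zeta_j(\mu_k,\nu_k)$.
\item If the $\mu_k$ are centered and $\sum_kx^2\mu_k(dx)=B\rho(dx)$ with $\rho\in\Pc$, then
\[
\mu_1\boxplus\cdots\boxplus\mu_n\preceq_4\Pi_{B,\rho}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hoeffding}
Let $\mu_1,\dots,\mu_n$ be probability measures on $[0,1]$ with means $q_1,\dots,q_n$, and let $\lambda:=\sum_kq_k$. If $(q_1',\dots,q_n')$ is majorized by $(q_1,\dots,q_n)$, then
\begin{equation}\label{eq:chain}
\mu_1\boxplus\cdots\boxplus\mu_n\ \preceq_2\ \ber_{q_1}\boxplus\cdots\boxplus\ber_{q_n}\ \preceq_2\ \ber_{q_1'}\boxplus\cdots\boxplus\ber_{q_n'}\ \preceq_2\ \Pi_\lambda.
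\end{equation}
Consequently,
\[
\zeta_2\big(\ber_{q_1}\boxplus\cdots\boxplus\ber_{q_n},\Pi_\lambda\big)=\frac12\sum_kq_k^2,\qquad
\zeta_2\big(\ber_{q_1}\boxplus\cdots\boxplus\ber_{q_n},\ber_{\lambda/n}^{\boxplus n}\big)=\frac12\sum_k\Big(q_k-\frac\lambda n\Big)^2.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{A Lindeberg-type interpolation}
Given $\omega\in\mathcal F$ and $x\in\R$, let $k_x\in\Pc$ be the measure with $F_{k_x}=\omega-x$. When $\omega$ is a subordination function, $(k_x)_x$ is Biane's Markov kernel \cite{Bia98}. For $f\in C^1(\R)$, define
\[
T_\omega f(x):=\int_0^x\Big(\int f'\,dk_y\Big)dy.
\]

\begin{lemma}\label{lem:interp}
\begin{enumerate}
\item If $f\in C^j(\R)$ with $j\geq1$, then $T_\omega f\in C^j(\R)$ and
\begin{equation}\label{eq:der}
(T_\omega f)^{(j)}(x)=\E\big[f^{(j)}(U_1Y_1+\cdots+U_jY_j)\big],
\end{equation}
where the variables are as in \eqref{eq:HG} and each $Y_i$ has distribution $k_x$.
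\item Let $\mu_0,\mu_1,\nu\in\Pc$, put $\mu_\theta:=(1-\theta)\mu_0+\theta\mu_1$, and let $\omega_\theta$ be the subordination function of $\mu_\theta$ in $\mu_\theta\boxplus\nu$. Then
\begin{equation}\label{eq:varL}
\partial_\theta L_{\mu_\theta\boxplus\nu}=\int\log\Big(1-\frac x{\omega_\theta}\Big)(\mu_1-\mu_0)(dx),
\end{equation}
and for every $f\in C^1(\R)$,
\begin{equation}\label{eq:interp}
\int f\,d(\mu_1\boxplus\nu)-\int f\,d(\mu_0\boxplus\nu)=\int_0^1\int T_{\omega_\theta}f\,d(\mu_1-\mu_0)\,d\theta.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $x$ in a bounded set and $\theta\in[0,1]$, all the measures involved are supported in one compact interval. Indeed, $\omega_\theta(z)-z=F_{\mu_\theta}^{-1}(F_{\mu_\theta\boxplus\nu}(z))-z$ is analytic and uniformly bounded outside a fixed disc. By polynomial approximation, we may assume that $f$ is a polynomial. Then
\begin{equation}\label{eq:Tpair}
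T_\omega f(x)=\int_0^x\big\langle f',(\omega-y)^{-1}\big\rangle dy=-\big\langle f',\log(1-x/\omega)\big\rangle.
\end{equation}
Hence $(T_\omega f)^{(j)}(x)=(j-1)!\,\langle f',G_{k_x}^j\rangle$, and \eqref{eq:der} follows from \eqref{eq:HG}.

For the second part, write $F=1/G=F_{\mu_\theta\boxplus\nu}$, and let $\widetilde\omega_\theta$ be the subordination function of $\nu$. We have
\[
L_{\mu_\theta\boxplus\nu}(z)=\int\log\frac{\omega_\theta-x}z\,\mu_\theta(dx)+\int\log\frac{\widetilde\omega_\theta-x}z\,\nu(dx)-\log\frac Fz,
\]
because both sides vanish at infinity and, by \eqref{eq:sub}, both have derivative $G-1/z$. Now differentiate in $\theta$. The terms coming from $\omega_\theta$, $\widetilde\omega_\theta$ and $F$ add up to $G\,\partial_\theta(\omega_\theta+\widetilde\omega_\theta-F)=0$. Since $\mu_1-\mu_0$ has total mass zero, the remaining term equals the right side of \eqref{eq:varL}. Finally, \eqref{eq:interp} follows from \eqref{eq:pair} and \eqref{eq:Tpair}.
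\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}
By \eqref{eq:der}, each of the conditions $f^{(j)}\geq0$ and $\|f^{(j)}\|_\infty\leq1$ passes from $f$ to $T_\omega f$. Parts (1) and (2) follow by applying \eqref{eq:interp} to one factor at a time.

By part (1) and the additivity of free cumulants, it suffices to prove part (3) for a single centered measure $\mu$, with $x^2\mu(dx)=B\rho(dx)$. Set
\[
\mu_\theta:=(1-\theta)\mu+\theta\delta_0,\qquad \gamma_\theta:=\mu_\theta\boxplus\Pi_{\theta B,\rho},
\]
so that $\gamma_0=\mu$ and $\gamma_1=\Pi_{B,\rho}$. Let $F:=F_{\gamma_\theta}$, and let $\omega$ be the subordination function of $\mu_\theta$. We have $\kappa_n[\Pi_{\theta B,\rho}]=\theta m_n[\mu]$ for all $n\geq1$. Using \eqref{eq:varL} for the first factor and \eqref{eq:varcum} for the second, we obtain
\[
-\partial_\theta L_{\gamma_\theta}=L_\mu(\omega)-L_\mu(F).
\]
Because $\mu$ is centered,
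\[
L_\mu'(w)=\int\Big(\frac1{w-x}-\frac1w-\frac x{w^2}\Big)\mu(dx)=B\int\frac{\rho(dx)}{w^2(w-x)}.
\]
Because $\mu_\theta$ is centered and $F=F_{\mu_\theta}\circ\omega$, the representation \eqref{eq:nev} gives $\omega-F=\int(\omega-y)^{-1}\sigma_\theta(dy)$ with $\sigma_\theta\geq0$. Writing $W_u:=(1-u)F+u\omega\in\mathcal F$, we conclude that
\[
-\partial_\theta L_{\gamma_\theta}=B\int_0^1\iint\frac{\sigma_\theta(dy)\,\rho(dx)}{(\omega-y)\,W_u^2\,(W_u-x)}\,du.
\]
This is a positive mixture of products of four Cauchy transforms. By \eqref{eq:pair} and \eqref{eq:HG}, $\partial_\theta\int f\,d\gamma_\theta\geq0$ for every polynomial $f$ with $f^{(4)}\geq0$.\qed

\subsection{Proof of Corollary \ref{cor:hoeffding}}
The first relation in \eqref{eq:chain} follows from $\mu_k\preceq_2\ber_{q_k}$ and Theorem~\ref{thm:order}(1).

A majorized vector is reached by finitely many operations, each of which brings two coordinates closer and keeps their sum. By Theorem~\ref{thm:order}(1), the second relation thus reduces to $n=2$. Put $d:=|q_1-q_2|$ and $v:=1-q_1-q_2$. The distribution of the sum of two free projections is well known, and can be obtained by solving \eqref{eq:sub}. It has atoms of masses $v_+$, $d$ and $(-v)_+$ at $0$, $1$ and $2$. Its remaining part has density
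\[
\frac{\sqrt{\big((1-y^2)(1-d^2/y^2)-v^2\big)_+}}{\pi(1-y^2)}
\]
at the point $1+y$, for $0<|y|<1$. This density is even in $y$ and non-increasing in $d$. Decreasing $d$ with $v$ fixed therefore removes mass from the point $1$ and spreads it symmetrically around that point. By Jensen's inequality, this increases the measure in the order $\preceq_2$.

For the third relation, append $N-n$ zeros to $(q_k')$, compare with $\ber_{\lambda/N}^{\boxplus N}$, and let $N\to\infty$. Finally, if $\mu\preceq_2\nu$, then $\zeta_2(\mu,\nu)=\frac12(\kappa_2[\nu]-\kappa_2[\mu])$, since the means agree and $x^2/2\pm f(x)$ is convex whenever $|f''|\leq1$. This gives the two identities.\qed

\subsection{Proof of Proposition \ref{prop:taylor}}
By approximation in $C^2$ on a compact interval, it suffices to take $f(x)=x^n$. The cases $n=0,1$ are clear, so let $n\geq2$. Let $\omega$ and $H$ be as in \eqref{eq:H}, and set
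\[
I_m:=\frac1{2\pi i}\oint w^{n-1-m}G_\rho(w)^m\,dw.
\]
These numbers do not depend on $B$, and they vanish unless $1\leq m\leq n/2$. All sums below are over this range.

The Cauchy transform of $\Pi_{B,\rho}$ is $1/\omega$. Substituting $z=H(w)$ and integrating by parts, we get
\begin{equation}\label{eq:momPi}
m_n[\Pi_{B,\rho}]=\frac1{n+1}\cdot\frac1{2\pi i}\oint\frac{H(w)^{n+1}}{w^2}\,dw=\frac1{n+1}\sum_m\binom{n+1}mB^mI_m.
\end{equation}
The Cauchy transform of $\rho\boxplus\w_B$ is $(z-\omega(z))/B$, and the same steps give
\[
m_{n-2}[\rho\boxplus\w_B]=\frac1{B(n-1)}\cdot\frac1{2\pi i}\oint H(w)^{n-1}dw=\frac1{B(n-1)}\sum_m\binom{n-1}mB^mI_m.
\]
Since $uX+\sqrt{uB}\,s=u(X+\sqrt{B/u}\,s)$, we deduce that
\[
B\,\tau\big[f''\big(uX+\sqrt{uB}\,s\big)\big]=n\sum_m\binom{n-1}mu^{n-1-m}B^mI_m.
\]
Multiply by $1-u$ and integrate. The result is \eqref{eq:momPi}, because
\[
n\binom{n-1}m\int_0^1(1-u)u^{n-1-m}du=\frac{n!}{m!\,(n+1-m)!}=\frac1{n+1}\binom{n+1}m.
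\]
This proves \eqref{eq:taylor}.\qed

\subsection{Proof of Proposition \ref{prop:hanner}}
Let $\rho$ be the distribution of $X$ and let $c:=\|X\|_r$. For $r=2$, \eqref{eq:hanner} is an equality. We will use the following observation twice. If $\phi\in C^2([0,\infty))$ satisfies
\begin{equation}\label{eq:conc}
(r-1)\phi'(x)-x\phi''(x)\geq0\qquad(x>0),
\end{equation}
then $\phi'(x)/x^{r-1}$ is non-increasing. Hence $y\mapsto\phi(y^{1/r})$ is concave, and Jensen's inequality gives $\int\phi(|x|)\rho(dx)\leq\phi(c)$.\\

\noindent\textit{Step I}\\
We treat the case $r\geq3$. We first show that
\begin{equation}\label{eq:freeclass}
\rho\boxplus\w_B\preceq_4\rho*\w_B.
\end{equation}
This is a special case of the theorem of \cite{Hei26}, for which we give a short direct proof.

By approximation, assume that $\rho$ has finite support, and argue by induction on the number of atoms. For one atom the two measures coincide. Otherwise, write $\rho=\rho_{\theta_0}$, where $\rho_\theta:=(1-\theta)\delta_{x_0}+\theta\rho'$, the point $x_0$ is the smallest atom of $\rho$, and $\rho'$ is carried by the other atoms. Fix a polynomial $f$ with $f^{(4)}\geq0$. Since $\rho_\theta*\w_B$ is affine in $\theta$, it suffices to prove that $V(\theta):=\int f\,d(\rho_\theta\boxplus\w_B)$ is convex.

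Let $\omega$ be the subordination function of $\rho_\theta$, and put
\[
D(w):=G_{\rho'}(w)-\frac1{w-x_0}=\int_{x_0}^\infty\frac{\rho'((y,\infty))}{(w-y)^2}\,dy.
\]
Differentiating \eqref{eq:H} gives $\partial_\theta\omega=-BD(\omega)\omega'$. By \eqref{eq:varL} and \eqref{eq:pair}, it follows that $V''(\theta)=B\langle f',D(\omega)^2\omega'\rangle$. The identity
\[
\frac1{(w-y)^2(w-y')^2}=\int_0^1\frac{6u(1-u)\,du}{(w-uy-(1-u)y')^4}
\]
shows that $D(w)^2=\int(w-y)^{-4}\pi(dy)$ for a finite positive measure $\pi$ with compact support. Integrating by parts and applying \eqref{eq:HG} to $f'$, we obtain
\[
V''(\theta)=\frac B3\int\big\langle f'',(\omega-y)^{-3}\big\rangle\,\pi(dy)\geq0.
\]
This proves \eqref{eq:freeclass}.

It follows that $\tau[|X+\sqrt Bs|^r]\leq\int\phi\,d\rho$, where $\phi(x):=\int|x+y|^r\w_B(dy)$ is even. What remains is a classical concavity argument, as in \cite{Ute,FHJSZ}. For $x>0$,
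\[
(r-1)\phi'(x)-x\phi''(x)=r(r-1)\int y\,|x+y|^{r-2}\,\w_B(dy)\geq0,
\]
by the symmetry of $\w_B$. Thus \eqref{eq:conc} holds, and \eqref{eq:hanner} follows.\\

\noindent\textit{Step II}\\
From now on, let $2<r<3$. In this step we show that $X$ can be replaced by $|X|$. Define $\ell_t(y):=y^2/t^2-\log(1+y^2/t^2)$, which is non-negative, even and convex. By scaling, there is a constant $K_r>0$ such that
\begin{equation}\label{eq:mellin}
|y|^r=K_r\int_0^\infty t^{r-1}\ell_t(y)\,dt.
\end{equation}
The variables $X+\sqrt Bs$ and $|X|+\sqrt Bs$ have the same second moment. It is therefore enough to prove that, for each $t>0$,
\begin{equation}\label{eq:logineq}
\tau\big[\log\big(t^2+(X+\sqrt Bs)^2\big)\big]\geq\tau\big[\log\big(t^2+(|X|+\sqrt Bs)^2\big)\big].
\end{equation}
For $a\in\R$ and $b>0$, let
\[
\Lambda(a,b):=\int\log\big((x-a)^2+b^2\big)\rho(dx)+\frac{a^2-(b-t)^2}B.
\]
We claim that
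\begin{equation}\label{eq:minmax}
\tau\big[\log\big(t^2+(X+\sqrt Bs)^2\big)\big]=\min_{a\in\R}\max_{b>0}\Lambda(a,b).
\end{equation}
Applied to $X$ and to $|X|$, this implies \eqref{eq:logineq}, since $(x-a)^2\geq(|x|-|a|)^2$.

Let $\omega$ and $H$ be as in \eqref{eq:H}. In the upper half-plane,
\[
\int\log(z-y)\,(\rho\boxplus\w_B)(dy)=\int\log(\omega(z)-x)\,\rho(dx)+\frac{(\omega(z)-z)^2}{2B},
\]
because both sides have derivative $G_\rho(\omega(z))$ and their difference vanishes at infinity. Taking real parts at $z=it$, we see that the left side of \eqref{eq:minmax} is the value of $\Lambda$ at $a+ib=\omega(it)$.

Next, with $w=a+ib$ and $I(w):=B\int|w-x|^{-2}\rho(dx)$,
\[
\partial_a\Lambda=\frac2B\Re H(w),\qquad
\partial_b\Lambda=\frac2B\big(t-\Im H(w)\big)=\frac{2b}B\Big(\frac tb-1+I(w)\Big).
\]
The last bracket has negative derivative in $b$ and goes from $+\infty$ to $-1$. Hence $\Lambda(a,\cdot)$ has a unique maximizer $b(a)$, which depends smoothly on $a$. Moreover, $\Lambda(a,b(a))\geq\Lambda(a,t)\geq2\log t+a^2/B$, so the minimum over $a$ is attained. At a minimizer both partial derivatives vanish, which means that $H(w)=it$.

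This equation has only one solution in the upper half-plane. Indeed, every solution satisfies $I(w)<1$. Two distinct solutions $w,w'$ would satisfy $B\int(w-x)^{-1}(w'-x)^{-1}\rho(dx)=1$, contradicting the Cauchy--Schwarz inequality. Thus $w=\omega(it)$, and \eqref{eq:minmax} is proved.

We also record that the equation $\Re H(w)=0$ reads $a(1+I(w))=B\int x|w-x|^{-2}\rho(dx)$. Therefore
\begin{equation}\label{eq:repos}
\Re\omega(it)\geq0\quad\text{for all }t>0,\text{ whenever $\rho$ is supported in }[0,\infty).
\end{equation}

\noindent\textit{Step III}\\
We may now assume that $X\geq0$. Apply \eqref{eq:interp} with $f(y)=|y|^r$, $\mu_0=\rho$, $\mu_1=\delta_c$ and $\nu=\w_B$. It suffices to verify \eqref{eq:conc} for $\phi:=T_\omega f$, where $\omega=\omega_\theta$. Each $\mu_\theta$ is supported in $[0,\infty)$, so \eqref{eq:repos} applies to $\omega$.

Fix $x>0$, and let $Y$ have distribution $k_x$. Since $\omega(z)-z\to0$ at infinity, \eqref{eq:nev} gives $\E[Y]=x$. Define real functions $\gamma=\gamma(t)$ and $\beta=\beta(t)$ by
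\[
\gamma+i\beta:=\frac1{x-\omega(it)}=\E\Big[\frac Y{Y^2+t^2}\Big]+i\,\E\Big[\frac t{Y^2+t^2}\Big].
\]
Then $(T_\omega\ell_t)'(x)=\E[\ell_t'(Y)]=2(xt^{-2}-\gamma)$. Since $\partial_x(\gamma+i\beta)=-(\gamma+i\beta)^2$, we also have $(T_\omega\ell_t)''(x)=2(t^{-2}+\gamma^2-\beta^2)$. By \eqref{eq:mellin} and \eqref{eq:der},
\[
\phi'(x)=2K_r\int_0^\infty t^{r-1}\big(xt^{-2}-\gamma\big)dt,\qquad
\phi''(x)=2K_r\int_0^\infty t^{r-1}\big(t^{-2}+\gamma^2-\beta^2\big)dt.
\]
Fubini's theorem applies here because $y\ell_t'(y)\geq0$ and $\ell_t''\geq0$.

By \eqref{eq:repos}, $\gamma=(x-\Re\omega(it))(\gamma^2+\beta^2)\leq x(\gamma^2+\beta^2)$. Using this in the formula for $\phi'$, we obtain
\begin{equation}\label{eq:key}
(r-1)\phi'(x)-x\phi''(x)\geq2K_r\,x\int_0^\infty t^{r-1}\Big((r-2)\big(t^{-2}-\beta^2\big)-r\gamma^2\Big)dt.
\end{equation}
Jensen's inequality gives $\beta^2\leq\E[t^2/(Y^2+t^2)^2]$ and $\gamma^2\leq\E[Y^2/(Y^2+t^2)^2]$. The integrand in \eqref{eq:key} is therefore at least
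\[
t^{r-1}\,\E\Big[\frac{(r-2)Y^2}{t^2(Y^2+t^2)}-\frac{2Y^2}{(Y^2+t^2)^2}\Big]=\frac d{dt}\,\E\Big[\frac{t^{r-2}\,Y^2}{Y^2+t^2}\Big].
\]
The last expectation tends to zero both as $t\to0$ and as $t\to\infty$. Hence the integral in \eqref{eq:key} is non-negative, which proves \eqref{eq:conc}.\qed

\subsection{Proof of Theorem \ref{thm:main}}
The first two steps prove the upper bound. Truncating and recentering each $a_k$ preserves freeness and approximates $a_k$ in $L^p$. Since $\mathcal R_p$ is continuous, we may assume that $a_k$ has distribution $\mu_k\in\Pc$. Let $S:=a_1+\cdots+a_n$.\\

\noindent\textit{Step I}\\
Let $p\geq3$ and $r:=p-2$. Define $\rho\in\Pc$ by $B\rho(dx)=\sum_kx^2\mu_k(dx)$, and let $X$ have distribution $\rho$. Then $\|X\|_r^r=A/B$, so $\|X\|_r=c$. Theorem~\ref{thm:order}(3) and Proposition~\ref{prop:taylor} give
\begin{equation}\label{eq:red}
\tau[|S|^p]\leq\int|x|^p\,\Pi_{B,\rho}(dx)=p(p-1)B\int_0^1(1-u)\big\|uX+\sqrt{uB}\,s\big\|_r^r\,du.
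\end{equation}

If $p\geq4$, Proposition~\ref{prop:hanner} shows that the right side does not decrease when $X$ is replaced by the constant $c$. By Proposition~\ref{prop:taylor}, it then becomes $\int|x|^p\,\Pi_{B,\delta_c}(dx)=\mathcal R_p(A,B)$.

If $3\leq p\leq4$, then $1\leq r\leq2$. By \eqref{eq:clarkson} and the symmetry of $s$,
\[
\big\|uX+\sqrt{uB}\,s\big\|_r^r\leq u^r\frac AB+\big\|\sqrt{uB}\,s\big\|_r^r.
\]
The first term contributes exactly $A$ to \eqref{eq:red}. By Proposition~\ref{prop:taylor} with $\rho=\delta_0$, the second contributes $B^{p/2}\tau[|s|^p]$.\\

\noindent\textit{Step II}\\
Let $2<p<3$ and $f(x):=|x|^p$. We claim that for every $\omega\in\mathcal F$ and every centered $\mu\in\Pc$ with variance $v$,
\begin{equation}\label{eq:onestep}
\int T_\omega f\,d(\mu-\w_v)\leq\int|x|^p\mu(dx).
\end{equation}

Suppose first that $k_0$ has finite support. Then it is the spectral measure of a Hermitian matrix $J$ at a unit vector. Let $P$ be the projection onto that vector. By the resolvent identity, $k_x$ is the spectral measure of $J+xP$ at the same vector. Hence $\frac d{dx}\Tr f(J+xP)=\int f'\,dk_x$, and \eqref{eq:hei} gives
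\[
T_\omega f(x)=\Tr|J+xP|^p-\Tr|J|^p=\int|a+xb|^p\,\mathfrak m(da,db)-\Tr|J|^p.
\]
Moreover, $\int|b|^p\,d\mathfrak m=\Tr P=1$. For each $(a,b)$, Lemma~\ref{lem:scalar} yields
\[
\int|a+xb|^p(\mu-\w_v)(dx)\leq|b|^p\int|x|^p\mu(dx).
\]
Integrating with respect to $\mathfrak m$ proves \eqref{eq:onestep} in this case.

In general, approximate $k_0$ weakly by finitely supported measures in a fixed interval. The corresponding measures $k_x$ converge weakly, with supports that are uniformly bounded for bounded $x$. Thus $T_\omega f$ converges locally uniformly, and \eqref{eq:onestep} follows.

By \eqref{eq:interp} and \eqref{eq:onestep}, replacing $\mu_k$ by the semicircular distribution of the same variance lowers the $p$-th absolute moment of the sum by at most $\tau[|a_k|^p]$. After $n$ replacements, we obtain $\tau[|S|^p]\leq A+B^{p/2}\tau[|s|^p]$.\\

\noindent\textit{Step III}\\
We show that the bounds cannot be improved. Let $p\geq4$. Take free projections $P_1,\dots,P_n$ of trace $l/n$, and set $a_k:=h(P_k-l/n)$, with $h>0$ chosen so that $\sum_k\tau[a_k^2]=B$. As $n\to\infty$, the sum $\sum_k\tau[|a_k|^p]$ converges to $B^{p/2}l^{1-p/2}$, locally uniformly in $l>0$. This limit is strictly decreasing in $l$ and equals $A$ at $l=\lambda$. For large $n$ we can therefore choose $l=l_n\to\lambda$ so that \eqref{eq:AB} holds exactly. Then $h\to c$, and the free law of rare events gives $\tau[|S|^p]\to\mathcal R_p(A,B)$.

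Now let $2<p<4$. We use $n+1$ free summands. One of them, $a_0$, takes each of the values $\pm n$ with probability $A_n/(2n^p)$, and is zero otherwise. The others are semicircular with variance $B_n/n$, where $B_n:=B-A_nn^{2-p}$. The variances add up to $B$, and the $p$-th absolute moments add up to
\[
A_n+n^{1-p/2}B_n^{p/2}\tau[|s|^p].
\]
For large $n$, the intermediate value theorem provides $A_n\in[0,A]$ making this equal to $A$, and then $A_n\to A$.

The distribution of $S$ converges weakly to $\w_B$. Also, $\|S-a_0\|_\infty\leq2\sqrt B$, so the min-max principle shows that $|S|\geq n-2\sqrt B$ with probability at least $A_n/n^p$. Adding the contributions of the regions $|S|\leq3\sqrt B$ and $|S|\geq n-2\sqrt B$, we obtain
\[
\liminf_{n\to\infty}\tau[|S|^p]\geq B^{p/2}\tau[|s|^p]+A.
\]
This completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:const}}
By homogeneity and Theorem~\ref{thm:main}, $C_p^p$ is the supremum of $\mathcal R_p(A,B)$ over $A,B\in(0,1]$. It remains to check that $\mathcal R_p$ is non-decreasing in each argument. This is clear for $p\leq4$. For $p\geq4$ and $r=p-2$, Proposition~\ref{prop:taylor} gives
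\[
\mathcal R_p(A,B)=p(p-1)\int_0^1(1-u)\big\|uA^{1/r}+\sqrt u\,B^{p/(2r)}s\big\|_r^r\,du.
\]
The function $(x,y)\mapsto\|x+ys\|_r^r$ is convex and even in each variable, so it is non-decreasing in $|x|$ and in $|y|$. Hence $C_p^p=\mathcal R_p(1,1)$, which corresponds to $c=\lambda=1$.\qed

\appendix
\section{A technical lemma}
The following inequality was used in Step II of the proof of Theorem~\ref{thm:main}. Its counterpart with a Gaussian in place of $s$ is contained in \cite{Pin}.

\begin{lemma}\label{lem:scalar}
Let $2<p<3$, and let $\xi$ be a bounded, centered, real random variable with variance $\sigma^2$. Then, for every $a\in\R$,
\[
\E[|a+\xi|^p]\leq\E[|\xi|^p]+\E[|a+\sigma s|^p].
\]
\end{lemma}

\begin{proof}
The case $a=0$ is trivial, and by scaling we may take $a=1$. Let $\alpha:=p-2\in(0,1)$, and define for $y\geq0$
\[
g(y):=(1+y)^\alpha-y^\alpha,\qquad h(y):=\tfrac12\big((1+y)^\alpha+|1-y|^\alpha\big).
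\]
The function $g$ is decreasing. Consider
\[
d(x):=|x|^p-|1+x|^p+1+px+\tfrac{p(p-1)}2x^2.
\]
We have $d(0)=d'(0)=0$, and $d''(-x)\geq d''(x)=p(p-1)(1-g(x))$ for $x\geq0$. Thus $d(x)\geq d(|x|)$ for all $x$. Since $d''$ increases on $[0,\infty)$, so does $d'(x)/x$, and hence $u\mapsto d(\sqrt u)$ is convex. Jensen's inequality gives $\E[d(\xi)]\geq d(\sigma)$, that is,
\[
\E[|1+\xi|^p]-\E[|\xi|^p]\leq(1+\sigma)^p-\sigma^p-p\sigma.
\]

We compare the right side with $\E[|1+\sigma s|^p]$ as functions of $\sigma\geq0$. Both have value $1$ and derivative $0$ at the origin. Their second derivatives are $p(p-1)g(\sigma)$ and $p(p-1)\E[s^2h(\sigma|s|)]$, respectively. Since $|s|\leq2$, $\E[s^2]=1$ and $g$ is decreasing, it suffices to prove that
\begin{equation}\label{eq:hg}
h(y)\geq g(y/2)\qquad(y\geq0).
\end{equation}
As $h$ increases on $[1,\infty)$, we may assume that $y\leq1$.

The function $x^\alpha$ is a positive multiple of $\int_0^\infty\psi_v(x)v^{-1-\alpha}dv$, where $\psi_v(x):=1-e^{-vx}$. Put $q:=e^{-vy/2}\in(0,1]$, and note that $e^{-v}\leq q^2$ and $q^2+q^{-2}-2q\geq0$. Then
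\begin{align*}
\psi_v(1+y)+\psi_v(1-y)-2\psi_v(1+\tfrac y2)+2\psi_v(\tfrac y2)
&=2(1-q)-e^{-v}\big(q^2+q^{-2}-2q\big)\\
&\geq2(1-q)-\big(q^4+1-2q^3\big)\\
&=(1-q)^3(1+q)\geq0.
\end{align*}
Integrating in $v$ gives \eqref{eq:hg}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} S.~T. Belinschi and A.~Nica, On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution, \emph{Indiana Univ. Math. J.} 57 (2008).

\bibitem{Bia97} P.~Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).

\bibitem{Bia98} P.~Biane, Processes with free increments, \emph{Math. Z.} 227 (1998).

\bibitem{FK} T.~Fack and H.~Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, \emph{Pacific J. Math.} 123 (1986).

\bibitem{FHJSZ} T.~Figiel, P.~Hitczenko, W.~B. Johnson, G.~Schechtman and J.~Zinn, Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities, \emph{Trans. Amer. Math. Soc.} 349 (1997).

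\bibitem{GJ} M.~T. Gaxiola and A.~Jaramillo, Non-commutative law of rare events, arXiv:2608.22175 (2026).

\bibitem{Gle} L.~J. Gleser, On the distribution of the number of successes in independent trials, \emph{Ann. Probab.} 3 (1975).

\bibitem{Hei25} O.~Hein\"avaara, Tracial joint spectral measures, \emph{Invent. Math.} 239 (2025).

\bibitem{Hei26} O.~Hein\"avaara, Convolution comparison measures, arXiv:2602.10373 (2026).

\bibitem{Hoe} W.~Hoeffding, On the distribution of the number of successes in independent trials, \emph{Ann. Math. Statist.} 27 (1956).

\bibitem{IS} R.~Ibragimov and Sh.~Sharakhmetov, On an exact constant for the Rosenthal inequality, \emph{Theory Probab. Appl.} 42 (1997).

\bibitem{JSZ} W.~B. Johnson, G.~Schechtman and J.~Zinn, Best constants in moment inequalities for linear combinations of independent and exchangeable random variables, \emph{Ann. Probab.} 13 (1985).

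\bibitem{JPX} M.~Junge, J.~Parcet and Q.~Xu, Rosenthal type inequalities for free chaos, \emph{Ann. Probab.} 35 (2007).

\bibitem{MS} J.~A. Mingo and R.~Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.

\bibitem{Pin} I.~Pinelis, Exact Rosenthal-type bounds, \emph{Ann. Probab.} 43 (2015).

\bibitem{Ros} H.~P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, \emph{Israel J. Math.} 8 (1970).

\bibitem{Ute} S.~A. Utev, Extremal problems in moment inequalities, in \emph{Limit Theorems of Probability Theory}, Trudy Inst. Mat. 5, Nauka, Novosibirsk, 1985.

\bibitem{Voi86} D.~Voiculescu, Addition of certain non-commuting random variables, \emph{J. Funct. Anal.} 66 (1986).

\bibitem{Voi93} D.~Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory, I, \emph{Comm. Math. Phys.} 155 (1993).

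\end{thebibliography}
\end{document}
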